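\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\trace}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\fv}{\mathbf{f}}

\title{On the Number of Samples Needed by the Nuclear Norm Heuristic for Hankel Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Pelckmans proved that nuclear norm minimization recovers the $n\times n$ Hankel matrix of a stable single-pole system from the first $n$ terms of its impulse response. We show that a fixed set of $\lceil\log_2 n\rceil+1$ of these terms is enough. For systems with $r$ real poles and positive residues we give a fixed set of at most $16r\log_2(n/r)$ samples, spread over the whole response, which guarantees recovery with no condition on the size or the separation of the poles. Both counts are optimal up to an absolute constant. The proofs are deterministic and construct the dual certificates.
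\end{abstract}

\section{Introduction}

The order of a linear system is the rank of the Hankel matrix of its impulse response, and the nuclear norm is the usual convex substitute for this rank \cite{FHB,RFP}. This note asks how many terms of the response must be given, and which ones, for nuclear norm minimization to return all the others. Two assumptions are in force throughout: (1) the given terms are free of noise, and (2) their positions are fixed in advance, without knowledge of the poles.

The starting point is the theorem of Dai and Pelckmans \cite{DP}: for $-1<h<1$, the $n\times n$ Hankel matrix of $1,h,h^2,\dots$ is recovered from the first $n$ terms. Usevich and Comon \cite{UC} extended it to a complex pole, and to $r$ poles in a sufficiently small disk. Gillard and Usevich \cite{GU} treated rectangular matrices and fewer missing terms. For an $n\times n$ matrix all these results use at least $n$ consecutive samples, and the experiment in \cite{DP} shows that the first $n$ samples can fail for $h_1^t+h_2^t$ with two stable real poles. Random positions have also been studied. Chen and Chi \cite{CC} recover a given incoherent matrix of rank $r$, with high probability, from $O(r\log^4n)$ samples; see \cite{WCXY} for recent work in that setting. Guarantees based on incoherence deteriorate for clustered or strongly damped poles. Positive semidefinite Hankel matrices can also be approximated in sublinear time by other methods \cite{KMS}.

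We reduce the $n$ samples of \cite{DP} to a subset of size $\lceil\log_2n\rceil+1$. We then determine, up to an absolute constant, the least size of a sampling pattern that works for all systems with $r$ real poles and positive residues: it is $r\log(n/r)$ for $n\ge4r$. This class contains every system in the experiment of \cite{DP}.

Section 2 states and proves the three theorems. Section 3 discusses more general systems and lists open questions. Four matrix Facts used in Section 2 are proved in the Appendix.

Vectors are set in boldface and matrices in capitals. We take $n\ge2$ and number the rows and columns of $n\times n$ matrices from $0$ to $n-1$. The real $n\times n$ Hankel matrices form the space $\mathcal H_n$. The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\langle A,B\rangle=\trace(A^TB)$, and $\preceq$ for the semidefinite order. For $0\le t\le2n-2$, the matrix $B_t$ has ones at the positions $(x,y)$ with $x+y=t$ and zeros elsewhere, so that
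\[
\|B_t\|_*=\ell(t):=\min\{t+1,\,2n-1-t\}.
\]
A \emph{pattern} is a set $\Omega\subseteq\{0,\dots,2n-2\}$. A matrix $Z$ is \emph{supported on} $\Omega$ if $Z(x,y)=0$ whenever $x+y\notin\Omega$.

\section{Results}

For an impulse response $(g_t)$ let $G_0(x,y)=g_{x+y}$. Given a pattern $\Omega$, the heuristic is
\begin{equation}\label{eq.opt}
\min_{G\in\mathcal H_n}\|G\|_*\qquad\text{s.t.}\quad G(x,y)=G_0(x,y)\ \text{ whenever } x+y\in\Omega .
\end{equation}

\begin{Theorem}\label{th1}
Suppose that
\begin{itemize}
\item[(a)] $\Omega$ meets the interval $[k,2k]$ for every $k=0,\dots,n-1$, and
\item[(b)] the graph on $\{0,\dots,n-1\}$ that joins $x$ and $y$ when $x+y\in\Omega$ is connected.
\end{itemize}
Then, for $g_t=h^t$ with any $-1<h<1$, the matrix $G_0$ is the unique minimizer of \eqref{eq.opt}. This holds in particular for
\[
\Omega_\star=\big\{\lfloor (n-1)/2^j\rfloor:\ j\ge0\big\}\subseteq\{0,\dots,n-1\},\qquad|\Omega_\star|=\lceil\log_2n\rceil+1 .
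\]
The conclusion remains true if $\mathcal H_n$ is replaced by $\R^{n\times n}$ in \eqref{eq.opt}. For that problem, (a) and (b) are also necessary for the recovery of all $h\in(-1,1)$.
\end{Theorem}

\begin{Remark}
The theorem of \cite{DP} is the case $\Omega=\{0,\dots,n-1\}$. For $n=1000$ it uses $1000$ samples, and $\Omega_\star$ keeps $11$ of them.
\end{Remark}

For several poles we use a pattern whose spacing near $t$ is roughly proportional to $\ell(t)/r$. Put $m=2r-1$ and
\begin{equation}\label{eq.pattern}
\Omega_r=\big\{t\in\{0,\dots,2n-2\}:\ \text{for some } j\ge0,\ 2^j\text{ divides } t\text{ and }\ell(t)<8m2^j\big\}.
\end{equation}

\begin{Theorem}\label{th2}
Let $r\ge1$ and $n\ge2r$. Then $|\Omega_r|\le16r\log_2(n/r)$, and for every response
\[
g_t=\sum_{i=1}^rc_ih_i^t,\qquad h_i\in\R,\quad c_i\ge0,
\]
the matrix $G_0$ is the unique minimizer of \eqref{eq.opt} with $\Omega=\Omega_r$.
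\end{Theorem}

\begin{Remark}
The poles may have either sign, be arbitrarily close together, or be unstable. Unlike $\Omega_\star$, the pattern $\Omega_r$ includes samples beyond the first $n$.
\end{Remark}

\begin{Theorem}\label{th3}
Let $\Omega$ be any pattern such that $G_0$ is a minimizer of \eqref{eq.opt}, not necessarily the only one, for every $g_t=h_1^t+\dots+h_r^t$ with $h_1,\dots,h_r\in(0,1)$. Then
\[
|\Omega|\ge\tfrac12\ln(2n+1),\qquad\text{and}\qquad|\Omega|\ge\frac{r}{720}\ln\frac nr\quad\text{if }n\ge4r .
\]
\end{Theorem}

\begin{Remark}
Prony's method identifies a system of order $r$ from $2r$ samples. On this class of systems, the price of the convex relaxation is therefore a factor of exact order $\log(n/r)$.
\end{Remark}

All three proofs use the duality between the nuclear and spectral norms (see e.g.\ \cite{RFP}), in the following standard form.

\begin{Proposition}\label{pr.dual}
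(i) If $\|Z\|_2\le1$, then $\langle Z,G\rangle\le\|G\|_*$, and equality implies $\ker Z\subseteq\ker G$.

(ii) If $G_0$ minimizes the nuclear norm over $G_0+\mathcal L$, where $\mathcal L$ is a linear subspace, then there is $Z\perp\mathcal L$ with $\|Z\|_2\le1$ and $\langle Z,G_0\rangle=\|G_0\|_*$.
\end{Proposition}

\begin{proof}
Let $G=\sum_i\sigma_i\uv_i\vv_i^T$ be a singular value decomposition with all $\sigma_i>0$. Then $\langle Z,G\rangle=\sum_i\sigma_i\uv_i^TZ\vv_i\le\sum_i\sigma_i$. Equality forces $\vv_i=Z^T\uv_i$, so every $\vv_i$ is orthogonal to $\ker Z$. This gives (i). Part (ii) is the Hahn--Banach formula for the distance from $G_0$ to $\mathcal L$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

As in \cite{DP}, we construct a certificate. Lemma \ref{le.W} gives a nonnegative matrix supported on $\Omega$ with geometric row sums. A rescaling, as in the classical Schur test, turns it into the certificate. The induction in Lemma \ref{le.W} is the one by which Greenfield and Greenfield \cite{GG} deduce from Bertrand's postulate that $\{1,\dots,2k\}$ splits into pairs with prime sums.

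\begin{Lemma}\label{le.W}
Assume (a) and let $0<\rho<1$. There is a symmetric matrix $W$, supported on $\Omega$, such that $W(x,y)>0$ whenever $x+y\in\Omega$, and $\sum_yW(x,y)=\rho^x$ for all $x$.
\end{Lemma}

\begin{proof}
Call an involution $\pi$ of $\{0,\dots,b-1\}$ admissible if $x+\pi(x)\in\Omega$ for all $x$. We show by induction that one exists for each $b\le n$, the case $b=0$ being empty. By (a) there is $t\in\Omega\cap[b-1,2b-2]$. Put $b'=t-b+1$, so that $0\le b'<b$. Use the reflection $x\mapsto t-x$ on $\{b',\dots,b-1\}$ and an admissible involution on $\{0,\dots,b'-1\}$. This completes the induction. Moreover, if $y\le x$ and $x+y\in\Omega$, the choice $b=x+1$, $t=x+y$ gives an admissible involution that maps $x$ to $y$.

Let $S_b$ be the average of the permutation matrices of all admissible involutions of $\{0,\dots,b-1\}$, padded with zeros to size $n\times n$. It is symmetric and supported on $\Omega$. Its row $x$ sums to $1$ if $x<b$ and to $0$ otherwise. Hence
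\[
W=\sum_{b=1}^{n-1}(\rho^{b-1}-\rho^b)S_b+\rho^{n-1}S_n
\]
has the stated properties.
\end{proof}

\emph{Sufficiency.} Let $\hv=(1,h,\dots,h^{n-1})^T$, so that $G_0=\hv\hv^T$. Let $G\in\R^{n\times n}$ have the prescribed entries. By (a) we have $0\in\Omega$, so $G(0,0)=1$.

Suppose $h\neq0$. Take $W$ from Lemma \ref{le.W} with $\rho=h^2$, and set $Z(x,y)=W(x,y)/h^{x+y}$. The row and column sums of $W$ give, for all $\uv,\vv\in\R^n$,
\begin{equation}\label{eq.sos}
\|\uv\|_2^2+\|\vv\|_2^2-2\uv^TZ\vv=\sum_{x,y}W(x,y)\Big(\frac{u_x}{h^x}-\frac{v_y}{h^y}\Big)^2 .
\end{equation}
Thus $\|Z\|_2\le1$. Since $Z$ is supported on $\Omega$,
\[
\|G\|_*\ge\langle Z,G\rangle=\langle Z,G_0\rangle=\sum_{x,y}W(x,y)=\|\hv\|_2^2=\|G_0\|_* .
\]
If equality holds, then \eqref{eq.sos} vanishes for each pair $\uv,\vv$ of singular vectors of $G$ with a positive singular value. So $u_x/h^x=v_y/h^y$ whenever $x+y\in\Omega$. The relation $u_x/h^x=v_x/h^x=u_0$ then holds at $x=0$ and passes from any vertex to its neighbours. By (b), $\uv=\vv=u_0\hv$. Hence $G$ is a multiple of $G_0$, and $G(0,0)=1$ gives $G=G_0$.

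If $h=0$, take $Z=\hv\hv^T$. Again $\|G\|_*\ge\langle Z,G\rangle=1=\|G_0\|_*$. Equality forces $u_0v_0=1$, that is $\uv=\vv=\pm\hv$, for each singular pair, and so $G=G_0$.

\emph{The pattern $\Omega_\star$.} It contains $0$ and has $\lfloor\log_2(n-1)\rfloor+2=\lceil\log_2n\rceil+1$ elements. For $1\le k\le n-1$, let $t$ be its least element with $t\ge k$. Then $\lfloor t/2\rfloor\le k-1$, so $t\le2k-1$. This gives (a). It also joins $k$ to the smaller vertex $t-k$, which gives (b).

\emph{Necessity over $\R^{n\times n}$.} Take $h=1/2$. If (b) fails, let $D$ be the diagonal matrix equal to $-1$ on one component of the graph and to $1$ elsewhere. Then $DG_0D\ne G_0$ is feasible and has the same norm as $G_0$. Next suppose that $\Omega$ misses $[k,2k]$ and that $G_0$ is a minimizer. Proposition \ref{pr.dual}(ii) gives $Z$ supported on $\Omega$ with $\|Z\|_2\le1$ and $\hv^TZ\hv=\|\hv\|_2^2$, so $Z\hv=\hv$. Row $k$ of this equation yields the contradiction
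\[
h^k=\sum_{y>k}Z(k,y)h^y\le\frac{h^{k+1}}{\sqrt{1-h^2}}<h^k .
\]
This proves Theorem \ref{th1}.\qed

\begin{Remark}
The sufficiency part also holds for a complex pole with $|h|<1$ and complex $G$. Multiplication of the entry $(x,y)$ by $e^{-\mathrm{i}(x+y)\arg h}$ preserves the nuclear norm and reduces to $h\ge0$. One then uses \eqref{eq.sos} with squared moduli on the right and $\operatorname{Re}(\uv^*Z\vv)$ on the left.
\end{Remark}

\subsection{Proof of Theorem \ref{th2}}

The certificate must now fix $r$ vectors at once. The plan is to cut the identity matrix into positive semidefinite pieces on dyadic scales. A piece is split into residue classes modulo some $d=2^j$, and class $a$ is paired with class $-a$, so that only samples divisible by $d$ are used. The pairing requires the two classes to have exactly the same Gram matrix. Lemma \ref{le.cut} builds cuts that ensure this, and Lemma \ref{le.cert} assembles the certificate.

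If $n<8m$, then $\Omega_r$ contains every $t$ and recovery is trivial. Also $2n-1\le16r\log_2(n/r)$ in this case, because $s\le8\log_2s$ for $2\le s\le16$. From now on let $n\ge8m$, and define $J\ge1$ by
\begin{equation}\label{eq.J}
m2^{J+2}\le n<m2^{J+3}.
\end{equation}
For each $0\le j<J$, the pattern contains at most $8m$ odd multiples of $2^j$, namely at most $4m$ near either end of $[0,2n-2]$. That interval contains at most $16m$ multiples of $2^J$. Hence
\[
|\Omega_r|\le8m(J+2)\le8m\log_2(n/m)\le16r\log_2(n/r).
\]

Let $F\in\R^{n\times r}$ have the columns $\hv_i=(1,h_i,\dots,h_i^{n-1})^T$. Its row $x$ is $\fv_x^T=(h_1^x,\dots,h_r^x)$. Call the poles \emph{generic} if the numbers $|h_i|$ are distinct and nonzero and $|h_ih_k|\ne1$ for all $i,k$. For generic poles and integers $x\ge0$, $d\ge1$, define
\[
\Gamma_d(x)=\left[\frac{(h_ih_k)^x}{1-(h_ih_k)^d}\right]_{i,k=1}^r .
\]
For stable poles this is the Gram matrix $\sum_{j\ge0}\fv_{x+jd}\fv_{x+jd}^T$. We need only the following properties, which hold without stability and are proved in the Appendix.
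\begin{itemize}
\item \emph{Fact 1:} $\Gamma_d(x)-\Gamma_d(x+d)=\fv_x\fv_x^T$.
\item \emph{Fact 2:} $\Gamma_{2d}(x)+\Gamma_{2d}(x+d)=\Gamma_d(x)$.
\item \emph{Fact 3:} If $d$ and $x'-x$ are even and $x'-x\ge(r-1)d$, then $\Gamma_d(x')\preceq\Gamma_d(x)$.
\item \emph{Fact 4:} If $0\preceq X\preceq A^TA$, then $X=A^T\Phi A$ for some $\Phi$ with $0\preceq\Phi\preceq I$.
\end{itemize}
The point of Fact 3 is that $x'-x$ need not be a multiple of $d$, so it compares different residue classes.

Let $\Pi_b$ and $E_{a,d}$ be the $n\times n$ diagonal projections onto the coordinates $x<b$ and $x\equiv a\pmod d$, respectively. For even $d$, call a symmetric matrix $C$ \emph{$d$-balanced} if it commutes with every $E_{a,d}$ and if
\[
\Gamma_d(a)-F^TE_{a,d}\,CF,\qquad0\le a<d,
\]
depends only on the parity of $a$. For even $d$, a $2d$-balanced matrix is also $d$-balanced. This follows from Fact 2 and $E_{a,d}=E_{a,2d}+E_{a+d,2d}$.

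\begin{Lemma}\label{le.cut}
Let the poles be generic, let $d\ge2$ be even, and let $b$ be an integer with $0\le b\le n-md$. There is a $d$-balanced matrix $C$ with $\Pi_b\preceq C\preceq\Pi_{b+md}$.
\end{Lemma}

\begin{proof}
Fix $0\le a<d$. Let $x_a$ be the integer in $[b,b+d)$ congruent to $a$ modulo $d$. Let $z_a$ be the element of $\{b+rd-1,\,b+rd\}$ with the parity of $a$. Since $m=2r-1$, both $z_a-x_a$ and $x_a+md-z_a$ are even and at least $(r-1)d$. Let $A_a$ consist of the rows of $F$ with indices in
\[
\mathcal I_a=\{x_a,\,x_a+d,\dots,x_a+(m-1)d\}.
\]
By Facts 3 and 1,
\[
0\preceq\Gamma_d(x_a)-\Gamma_d(z_a)\preceq\Gamma_d(x_a)-\Gamma_d(x_a+md)=A_a^TA_a .
\]
Fact 4 gives $0\preceq\Phi_a\preceq I_m$ with $A_a^T\Phi_aA_a=\Gamma_d(x_a)-\Gamma_d(z_a)$.

The sets $\mathcal I_a$ partition the integers of $[b,b+md)$. Let $C$ be the identity on the coordinates $x<b$, equal to $\Phi_a$ on $\mathcal I_a\times\mathcal I_a$ for each $a$, and zero elsewhere. Then $\Pi_b\preceq C\preceq\Pi_{b+md}$, and $C$ commutes with each $E_{a,d}$. By Fact 1,
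\[
F^TE_{a,d}\,CF=\big(\Gamma_d(a)-\Gamma_d(x_a)\big)+A_a^T\Phi_aA_a=\Gamma_d(a)-\Gamma_d(z_a).
\]
Since $z_a$ depends only on the parity of $a$, the matrix $C$ is $d$-balanced.
\end{proof}

Let $q_0+q_1z+\dots+q_rz^r$ be the positive multiple of $\prod_i(z-h_i)$ with $\sum_kq_k^2=1$. Define two unit vectors in $\R^n$ by
\[
\qv=(q_0,\dots,q_r,0,\dots,0)^T,\qquad\qv'=(0,\dots,0,q_0,\dots,q_r)^T .
\]
Both are orthogonal to the columns of $F$. They will give uniqueness.

\begin{Lemma}\label{le.cert}
For all real $h_1,\dots,h_r$ there is a matrix $Z$ supported on $\Omega_r$ with
\[
\|Z\|_2\le1,\qquad ZF=F,\qquad Z\qv=Z\qv'=0 .
\]
\end{Lemma}

\begin{proof}
Generic poles are dense, and $F,\qv,\qv'$ depend continuously on the poles. The matrices supported on $\Omega_r$ with $\|Z\|_2\le1$ form a compact set. So it is enough to treat generic poles.

\emph{Step 1: a chain of cuts.} For $j=1,\dots,J$, Lemma \ref{le.cut} gives $2^j$-balanced matrices $C_j$ and $C_j'$ with
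\[
\Pi_{m2^j}\preceq C_j\preceq\Pi_{m2^{j+1}},\qquad\Pi_{n-m2^{j+1}}\preceq C_j'\preceq\Pi_{n-m2^j}.
\]
Put $C_0=\qv\qv^T$ and $C_0'=I_n-\qv'\qv'^T$. Since $r+1\le2m$, we have $C_0\preceq\Pi_{2m}$ and $\Pi_{n-2m}\preceq C_0'$. Together with \eqref{eq.J} this gives
\[
0\preceq C_0\preceq C_1\preceq\dots\preceq C_J\preceq C_J'\preceq\dots\preceq C_1'\preceq C_0'\preceq I_n .
\]
Consider the increments of this chain from $C_0$ to $C_0'$. Assign the modulus $2^j$ to $C_{j+1}-C_j$ and to $C_j'-C_{j+1}'$ for $0\le j<J$, and the modulus $2^J$ to $C_J'-C_J$. The increments are positive semidefinite, and their sum is
\[
S=I_n-\qv\qv^T-\qv'\qv'^T .
\]
The vectors $\qv,\qv'$ have disjoint supports, so $S\qv=S\qv'=0$. Also $S\preceq I_n$ and $SF=F$.

An increment $M$ with modulus $d$ has two properties.
\begin{itemize}
\item[(P1)] $M$ commutes with each $E_{a,d}$, and $F^TE_{a,d}MF=F^TE_{-a,d}MF$.
\item[(P2)] If rows $x$ and $y$ of $M$ are nonzero, then $\ell(x+y)<8md$.
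\end{itemize}
Property (P1) is trivial for $d=1$. For $d\ge2$, the matrix $M$ is a difference of two $d$-balanced matrices. So $F^TE_{a,d}MF$ depends only on the parity of $a$, which is also the parity of $-a$ modulo $d$.

For (P2) there are three cases. If $M=C_{j+1}-C_j$, then $0\preceq M\preceq\Pi_{4md}$, so $x,y\le4md-1$. If $M=C_j'-C_{j+1}'$, then $0\preceq M\preceq I_n-\Pi_{n-4md}$, so $x,y\ge n-4md$. In both cases $\ell(x+y)\le8md-1$. If $M=C_J'-C_J$, then $\ell(x+y)\le n<8md$ by \eqref{eq.J}.

\emph{Step 2: pairing the classes.} Fix an increment $M$ with modulus $d$, and let $M_a=E_{a,d}M\succeq0$. By (P1), the $n\times r$ matrices $M_a^{1/2}F$ and $M_{-a}^{1/2}F$ have the same Gram matrix. Hence there is an orthogonal matrix $O_a$ with $O_aM_{-a}^{1/2}F=M_a^{1/2}F$. Set
\[
Z_M=\sum_{a=0}^{d-1}M_a^{1/2}O_aM_{-a}^{1/2}.
\]
Then $Z_MF=\sum_aM_aF=MF$, and the Cauchy--Schwarz inequality gives
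\[
|\uv^TZ_M\vv|\le\sum_a(\uv^TM_a\uv)^{1/2}(\vv^TM_{-a}\vv)^{1/2}\le(\uv^TM\uv)^{1/2}(\vv^TM\vv)^{1/2}.
\]
A positive semidefinite matrix and its square root have the same zero rows. So if $Z_M(x,y)\ne0$, then for some $a$ both row $x$ of $M_a$ and row $y$ of $M_{-a}$ are nonzero. Then $d$ divides $x+y$, and $\ell(x+y)<8md$ by (P2). By \eqref{eq.pattern}, $Z_M$ is supported on $\Omega_r$.

\emph{Step 3: summation.} Let $Z$ be the sum of the $Z_M$ over all increments. It is supported on $\Omega_r$, and $ZF=SF=F$. A second use of Cauchy--Schwarz gives
\[
|\uv^TZ\vv|\le(\uv^TS\uv)^{1/2}(\vv^TS\vv)^{1/2}\qquad\text{for all }\uv,\vv .
\]
Hence $\|Z\|_2\le1$ and $Z\qv=Z\qv'=0$.
\end{proof}

To finish, let $G$ be feasible for \eqref{eq.opt}, with entries $G(x,y)=\gamma_{x+y}$. The matrix $G_0=\sum_ic_i\hv_i\hv_i^T$ is positive semidefinite, so Lemma \ref{le.cert} gives
\[
\|G\|_*\ge\langle Z,G\rangle=\langle Z,G_0\rangle=\sum_ic_i\|\hv_i\|_2^2=\trace G_0=\|G_0\|_* .
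\]
If equality holds, then $G\qv=G\qv'=0$ by Proposition \ref{pr.dual}(i). These two equations say that $\sum_{k=0}^rq_k\gamma_{t+k}=0$ for $0\le t\le n-1$ and for $n-1-r\le t\le2n-2-r$. The sequence $(g_t)$ satisfies the same recurrence, and $q_r\neq0$. The two sequences agree at $0,\dots,r-1$, since these indices lie in $\Omega_r$. Hence $G=G_0$, which proves Theorem \ref{th2}.\qed

\subsection{Proof of Theorem \ref{th3}}

Lemma \ref{le.quad} turns the hypothesis into an inequality for test sequences. We apply it on every time scale and then average over the scales.

\begin{Lemma}\label{le.quad}
Let $\Omega$ be as in Theorem \ref{th3}. Let $w_t=p(t)h^t$, where $0<h<1$ and $p$ is a real polynomial of degree less than $r$. Then
\begin{equation}\label{eq.quad}
\sum_{x=0}^{n-1}w_{2x}\le\sum_{t\in\Omega}(t+1)|w_t| .
\end{equation}
\end{Lemma}

\begin{proof}
Take distinct $h_1,\dots,h_r\in(0,1)$ and $G_0=\sum_i\hv_i\hv_i^T$. Proposition \ref{pr.dual}(ii) gives $Z$ with $\|Z\|_2\le1$, with $\langle Z,B_t\rangle=0$ for $t\notin\Omega$, and with $\langle Z,G_0\rangle=\sum_i\|\hv_i\|_2^2$. The last equation forces $\langle Z,\hv_i\hv_i^T\rangle=\trace(\hv_i\hv_i^T)$ for each $i$. So every linear combination $w$ of the sequences $(h_i^t)$ satisfies
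\[
\sum_xw_{2x}=\Big\langle Z,\sum_tw_tB_t\Big\rangle=\sum_{t\in\Omega}w_t\langle Z,B_t\rangle .
\]
Since $|\langle Z,B_t\rangle|\le\ell(t)\le t+1$, inequality \eqref{eq.quad} holds for all such $w$.

Now let all $h_i$ tend to $h$. The divided differences of $z\mapsto z^t$ at $h_1,\dots,h_{j+1}$ tend to $\binom tjh^{t-j}$ for $0\le j<r$. These limits span the sequences $p(t)h^t$, and \eqref{eq.quad} passes to the limit.
\end{proof}

Take $w_t=h^t$ and integrate \eqref{eq.quad} over $0<h<1$. This gives
\[
|\Omega|\ge\sum_{x=0}^{n-1}\frac1{2x+1}\ge\frac12\ln(2n+1),
\]
which is the first bound. It implies the second bound when $r\le3$.

Let $r\ge4$, $n\ge4r$ and $k=\lfloor(r-1)/3\rfloor$. Then $k\ge1$, $k\ge r/6$ and $4k+4\le2r$. For real $T\in[2r,n-1]$ put
\[
\mathcal W_T=\Omega\cap[2^{-25}T,\,2^6T],\qquad\Psi(T)=\sum_{t\in\Omega}\frac tT\,e^{-t/(2T)} .
\]
We claim that
\begin{equation}\label{eq.claim}
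|\mathcal W_T|+4\Psi(T)\ge k .
\end{equation}
We may assume $|\mathcal W_T|\le k$. Write $u=t/T$ and take
\[
w_t=(ue^{-u})^k\prod_{s\in\mathcal W_T}(u-s/T)^2\ \ge0 .
\]
The polynomial factor has degree at most $3k<r$, so Lemma \ref{le.quad} applies with $h=e^{-k/T}$.

\emph{The left side of \eqref{eq.quad}.} Let $\mathcal X$ be the set of even integers in $[T,2T]$ that are not in $\Omega$, and let $\nu=|\mathcal X|$. Then $\nu\ge T/2-1-k\ge T/4$. For $s\in\mathcal W_T$, the $i$th smallest of the distances $|t-s|$, $t\in\mathcal X$, is at least $i/2$. Their geometric mean is therefore at least $(\nu!)^{1/\nu}/2\ge T/(8e)$. Also $ue^{-u}\ge2e^{-2}$ on $[1,2]$. The inequality of arithmetic and geometric means gives
\[
\sum_{x=0}^{n-1}w_{2x}\ge\sum_{t\in\mathcal X}w_t\ge\frac T4(2e^{-2})^k(8e)^{-2k}\ge\frac T4\,2^{-11k},
\]
where we used $32e^4<2^{11}$.

\emph{The right side of \eqref{eq.quad}.} The sequence $w$ vanishes at $0$ and on $\mathcal W_T$. If $u<2^{-25}$, then
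\[
w_t\le(2^{-25}\cdot2^{12})^k\le2^{-12k}e^{-u/2}.
\]
If $u>2^6$, then $u^3e^{-u/2}\le2^{18}e^{-32}<2^{-12}$, and so
\[
w_t\le(u^3e^{-u})^k\le2^{-12k}e^{-u/2}.
\]
Since $t+1\le2Tu$ for $t\ge1$, the right side of \eqref{eq.quad} is at most $2T\,2^{-12k}\Psi(T)$. Comparing the two sides gives $\Psi(T)\ge2^k/8\ge k/4$, which proves \eqref{eq.claim}.

Integrate \eqref{eq.claim} against $dT/T$ over $[2r,n-1]$. Each $t\in\Omega$ contributes at most $31\ln2$ to the integral of $|\mathcal W_T|$, and at most $\int_0^\infty e^{-u/2}du=2$ to the integral of $\Psi$. Since $31\ln2+8<30$,
\[
30|\Omega|\ge k\ln\frac{n-1}{2r}\ge\frac r6\cdot\frac14\ln\frac nr .
\]
The last step uses $(n-1)/(2r)\ge3n/(8r)\ge(n/r)^{1/4}$ for $n\ge4r$. This proves Theorem \ref{th3}.\qed

\section{Discussions}

Theorem \ref{th2} assumes real poles and residues of one sign. We close by showing what happens outside this class.

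The sign condition is needed for the pattern $\Omega_r$. The response $g_t=h^t-(-h)^t$, with $0<h<1$, vanishes at even $t$. The pattern $\Omega_2$ has at most $24$ odd elements, each with $\ell(t)<24$. So the feasible matrix $\sum_{t\in\Omega_2}g_tB_t$ has nuclear norm bounded by an absolute constant, while $\|G_0\|_*\ge\|G_0\|_F$ is unbounded as $n\to\infty$ and $h\to1$.

For general stable systems of order two, no pattern of logarithmic size works at all.

\begin{Proposition}
There is an absolute constant $c>0$ with the following property for all large $n$. If $G_0$ is a minimizer of \eqref{eq.opt} for every $g_t=\rho^t\sin\omega t$ with $0<\rho<1$ and $\omega\in\R$, then $|\Omega|\ge c\,(\ln n/\ln\ln n)^2$.
\end{Proposition}

\begin{proof}
Let $L=\lceil\ln^2n\rceil$. We may assume $|\Omega|\le L$. Let $T\in[\sqrt n,n]$ be a power of $L^3$, and let $\mathcal W=\Omega\cap[T/L^2,TL)$.

Suppose that $L^{2|\mathcal W|}<T$. Dirichlet's pigeonhole argument gives an integer $0<j<T$ such that $jt/T$ is within $L^{-2}$ of an integer for every $t\in\mathcal W$. For $g_t=e^{-t/T}\sin(\pi jt/T)$ we have
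\[
\|G_0\|_*^2\ge\|G_0\|_F^2\ge e^{-2}\sum_{t=1}^{T-1}t\sin^2\frac{\pi jt}T=\frac{T^2}{4e^2},
\]
where the sum is evaluated by pairing $t$ with $T-t$.

On the other hand, $t|g_t|\le\pi T/L^2$ for all $t\in\Omega$. This is clear for $t<T/L^2$. On $\mathcal W$ it follows from the choice of $j$ and $te^{-t/T}\le T$. For $t\ge TL$ it follows from $L^3e^{-L}<\pi$. Since $g_0=0$, the feasible matrix $\sum_{t\in\Omega}g_tB_t$ has nuclear norm at most $\sum_{t\in\Omega}2t|g_t|\le2\pi T/L$. For large $n$ this is less than $T/(2e)$, a contradiction.

Hence $|\mathcal W|\ge\ln n/(4\ln L)$. There are at least $\ln n/(6\ln L)-1$ values of $T$, and their windows are disjoint. Summing over them gives the bound.
\end{proof}

Three questions remain open. (1) For a single stable real pole, the least number of samples lies between $\frac12\ln(2n+1)$ and $\lceil\log_2n\rceil+1$. What is the exact constant? (2) For real poles and residues of both signs, does some other pattern of size $O(r\log(n/r))$ work? (3) How does the sensitivity to noise depend on the size of the pattern, between $\Omega_\star$ and the full set of the first $n$ samples?

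\appendix
\section{Proofs of Facts 1--4}

\subsection{Proof of Facts 1 and 2}
With $\mu=h_ih_k$, the $(i,k)$ entries of the two identities are
\[
\frac{\mu^x-\mu^{x+d}}{1-\mu^d}=\mu^x,\qquad\frac{\mu^x+\mu^{x+d}}{1-\mu^{2d}}=\frac{\mu^x}{1-\mu^d}.
\]

\subsection{Proof of Fact 3}
Put $y_i=|h_i|^d$ and $s=(x'-x)/d\ge r-1$. The $y_i$ are distinct and positive, and $y_iy_k\neq1$ for all $i,k$. Since $d$ and $x'-x$ are even,
\[
\Gamma_d(x)-\Gamma_d(x')=DK_sD,\qquad D=\operatorname{diag}(h_1^x,\dots,h_r^x),\qquad K_s=\left[\frac{1-(y_iy_k)^s}{1-y_iy_k}\right]_{i,k=1}^r .
\]
It is enough to show that $K_s\succeq0$ for every real $s\ge r-1$.

We first show that $K_s$ is nonsingular for $s>r-1$. Up to a scaling of the columns, this is a case of an observation of Bhatia, Friedland and Jain \cite{BFJ} on Loewner matrices of power functions. We include the zero-counting argument. Suppose $K_s\boldsymbol{\xi}=0$, and for $z>0$ set
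\[
\varphi(z)=\sum_{k=1}^r\xi_k(1-y_k^sz^s)\prod_{l\ne k}(1-y_lz)=p_1(z)-z^sp_2(z).
\]
Here $p_1(z)=\sum_k\xi_k\prod_{l\neq k}(1-y_lz)$ and $p_2$ are polynomials of degree at most $r-1$. The function $\varphi$ vanishes at each $y_i$, because $K_s\boldsymbol{\xi}=0$. It vanishes at each $1/y_k$, because every term of the sum does. These are $2r$ distinct positive zeros.

But $\varphi$ is a combination of the $2r$ distinct powers $1,z,\dots,z^{r-1},z^s,\dots,z^{s+r-1}$. By Descartes' rule for real exponents, a nontrivial such combination has at most $2r-1$ positive zeros. So $p_1=p_2=0$, and evaluating $p_1$ at $1/y_k$ gives $\xi_k=0$.

At $s=r$ we have $K_r=V^TV$, where $V=[y_i^j]_{0\le j<r,\,1\le i\le r}$ is an invertible Vandermonde matrix. So $K_r$ is positive definite. The eigenvalues of $K_s$ are continuous in $s$ and do not vanish for $s>r-1$. Hence $K_s$ is positive definite for $s>r-1$, and positive semidefinite at $s=r-1$.

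\subsection{Proof of Fact 4}
Let $A^+$ be the Moore--Penrose inverse of $A$, and put $\Phi=(A^+)^TXA^+$. Then
\[
0\preceq\Phi\preceq(A^+)^TA^TAA^+=AA^+\preceq I .
\]
The hypothesis gives $\ker A\subseteq\ker X$, and $A^+A$ is the orthogonal projection onto $(\ker A)^\perp$. Hence $A^T\Phi A=(A^+A)X(A^+A)=X$.

\end{document}
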